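# The Price of an Unknown Bias in Learning with Complementary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many biased complementary labels are needed when the transition matrix $\mathbf Q$ is unknown and only a few true labels are available. We assume that the Bayes classifier lies in a given class and that the rows of $\mathbf Q$ are separated in total variation. Our bounds are worst-case and concern sample size, not running time. For $c$-class linear classifiers in dimension $d$ (above an absolute constant), with constant separation, constant target error and a suitable constant number of true labels per class, we obtain three rates up to logarithmic factors. (1) If $\mathbf Q$ is known and the true labels have little or no noise, $cd$ examples suffice. (2) If $\mathbf Q$ is unknown and the true labels are deterministic, $cd+c^{5/3}d^{1/3}$ examples are necessary and sufficient. Thus not knowing the bias can cost a polynomial factor, yet the classifier can be learned from far fewer examples than $\mathbf Q$ has entries. (3) If the true labels may have a small constant amount of instance-dependent noise, the answer becomes $cd+c^2$. For finite classes with deterministic labels, we determine the worst-case rate up to universal constants, jointly in the class size, the error, the separation and the sparsity of $\mathbf Q$.

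## 1 Introduction

A complementary label names a class to which an observation does not belong. Yu, Liu, Gong and Tao [1] pointed out that annotators choose such labels non-uniformly, and they described the choice by a transition matrix $\mathbf Q$. They estimate $\mathbf Q$ with the help of five or ten true labels per class, and then train with a corrected loss. In their experiments, biased labels are more useful than uniform ones.

Their convergence analysis treats $\mathbf Q$ as given. This hides a circularity. A bias is useful because different classes attract different complementary labels, but to see which labels a class attracts, one must already recognize the class. One can fit the classifier and the $c^2$ entries of $\mathbf Q$ together and pay for both. We ask how much of the second payment can be avoided by any method.

We answer with lower bounds and matching learners. The table gives the sample complexity for linear classifiers, up to logarithms. Each row of $\mathbf Q$ has at most $k$ nonzero entries. The separation, the target error and the noise level are small constants, the number of true labels is a suitable constant times $c$, and $d$ exceeds an absolute constant.

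| True labels | $\mathbf Q$ known | $\mathbf Q$ unknown | $\mathbf Q$ unknown, $k=c-1$ |
|---|---|---|---|
| Deterministic | at most $cd$ | $cd+ck^{2/3}d^{1/3}$ | $cd+c^{5/3}d^{1/3}$ |
| Slightly noisy | at most $cd$ | $cd+ck$ | $cd+c^2$ |

For the sparse annotators recommended in [1], not knowing $\mathbf Q$ is therefore nearly free. For dense annotators with $c\gg d$, no improvement to the estimator or the loss recovers the known-matrix rate in the worst case. The deterministic lower bound holds even when the learner receives a small constant fraction of the true labels that would let it ignore complementary labels altogether.

The deterministic upper bound never estimates $\mathbf Q$. It looks for a classifier whose predicted classes contain many repeated complementary labels. The noisy lower bound shows that a little label noise can hide these repetitions, after which joint fitting is optimal up to logarithms.

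## 2 Related Work

**Learning with complementary labels.** Ishida et al. [2] introduced the uniform setting, and Yu et al. [1] the biased one. Lin and Lin [3] bound the classification error in terms of the distance between rows of $\mathbf Q$, which is also our measure of separation. Their learner is supplied with the matrix or an approximation of it. Mai et al. [4] design sparse biases for many classes, estimate $\mathbf Q$ from five true labels per class, and give a Fano bound that does not involve the sample size. We know of no earlier minimax rate in the number of classes when $\mathbf Q$ is unknown.

**Learning with noisy labels.** Estimating a transition matrix and then correcting the loss is a standard approach [5], and [6] gives recent guarantees for the estimation step. Unknown noise rates can make the Bayes classifier unidentifiable [7]. In our setting a few true labels restore identifiability, and the question is quantitative.

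**Distribution testing.** The closest results are about testing. Diakonikolas et al. [8] showed that deciding whether two distributions on $k$ points are equal or $\beta$-far, with error probability $e^{-d}$, takes
$$\Theta\big(d/\beta^2+\sqrt{kd}/\beta^2+k^{2/3}d^{1/3}/\beta^{4/3}\big)$$
samples. Our deterministic rate is $c/\varepsilon$ times this expression, where $\varepsilon$ is the target error. The jump caused by noise parallels the price of tolerance in testing [9, 10].

These results do not apply directly. One predicted class may mix many true classes, so there need not be two large homogeneous samples to compare. Moreover, a few true labels would settle any test between two fixed classifiers, so our lower bounds must hide exponentially many classifiers at once.

We borrow several ideas: masking light symbols by heavy ones [11], moment matching [10, 12], unbiased estimation of a truncated entropy series [13], splitting a convex function of a count into monotone parts [14], and estimation by pairwise comparisons [15, 16].

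## 3 Problem Setup

Let $X$ be an observation, $Y\in[c]$ its true label and $\bar Y\in[c]$ its complementary label. As in [1], $P(\bar Y=j\mid X,Y=i)=Q_{ij}$ and $Q_{ii}=0$. We write $Q_i$ for the $i$-th row. Throughout,
$$c\ge8,\quad 3\le k\le c-1,\quad 0<\beta\le\tfrac18,\quad 0\le\eta\le\tfrac18,\quad 0<\varepsilon\le\tfrac1{100}.$$

**Assumption 1.** Each row of $\mathbf Q$ has at most $k$ nonzero entries, and $\mathrm{TV}(Q_i,Q_{i'})\ge\beta$ whenever $i\ne i'$.

**Assumption 2.** Some $f^*$ in a given class $\mathcal F$ satisfies $P(Y\ne f^*(X)\mid X)\le\eta$ almost surely.

The case $\eta=0$ is that of deterministic labels. The error of a classifier is $\mathrm{err}(f)=P(f(X)\ne f^*(X))$. Its excess risk lies between $(1-2\eta)\,\mathrm{err}(f)$ and $\mathrm{err}(f)$.

The learner sees $n$ independent pairs $(X_t,\bar Y_t)$, together with the true labels of the first $\min\{m,n\}$ of them. It knows $\mathcal F$ and the numerical parameters, but neither $\mathbf Q$ nor the distribution of $(X,Y)$. Let $n_\eta(\mathcal F,m)$ be the least $n$ for which some learner, proper or not, has expected error at most $\varepsilon$ whenever both assumptions hold. Our main rate is
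$$\Psi(D)=\frac1\varepsilon\left(\frac{D}{\beta^2}+\frac{\sqrt{ckD}}{\beta^2}+\frac{(ck)^{2/3}D^{1/3}}{\beta^{4/3}}\right).$$

The letter $C$ denotes a sufficiently large universal constant, which may change between occurrences. We assume the usual measurability conditions and use the following standard facts [17, 18].

- A class of Natarajan dimension $d_{\mathcal F}$ induces at most $(nc^2)^{d_{\mathcal F}}$ labelings of $n$ points.
- The linear classifiers $x\mapsto\arg\max_i\langle w_i,x\rangle$ on $\mathbb R^d$ have $d_{\mathcal F}\le cd$.
- If a family of sets has at most $\Pi$ traces on any $2n$ points, and $P_n$ is the empirical measure, then
$$\mathbb E\sup_A\big(P(A)-2P_n(A)\big)_+\le C\log(2\Pi)/n.\tag{1}$$

## 4 Methodology

In this section, we describe the learner for deterministic labels. It first finds a partition of the feature space from complementary labels, and then names the parts using true labels. We call the sets $\{x:h(x)=i\}$ the *cells* of a classifier $h$.

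### 4.1 Scoring a Cell

Mixing classes increases the entropy of $\bar Y$ within a cell. The empirical entropy of a small cell has a bias that depends on the cell's size, so we use a substitute that can be estimated without bias.

Fix an integer $b\ge1$. Define a polynomial $\varphi$ of degree $b+1$, and a functional $\Phi$ of distributions on $[c]$, by
$$\varphi(0)=\varphi'(0)=0,\qquad \varphi''(x)=\sum_{t=0}^{b-1}(1-x)^t,\qquad \Phi(q)=\sum_j\varphi(q_j).$$
Write $\tilde x=x+1/b$. Since $(1-x)^b\le1/(1+bx)$ on $[0,1]$,
$$1/\tilde x\le\varphi''(x)\le\min\{b,1/x\}\le2/\tilde x.\tag{2}$$

For $N>b$, expansion in the Bernstein basis gives a unique function $\gamma_N$ on $\{0,\dots,N\}$ such that $\mathbb E\gamma_N(R)=N\varphi(x)$ for all $x$, where $R\sim\mathrm{Bin}(N,x)$. A cell with $N>b$ examples, of which $R_j$ have complementary label $j$, receives the score $\sum_j\gamma_N(R_j)$. An empty cell receives zero.

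### 4.2 Comparing Classifiers

Let $S_A(h)$ be the total score of the cells of $h$, computed from the examples in a set $A$. It is defined when every nonempty cell has more than $b$ such examples.

To compare $h$ and $h'$, repeatedly delete any cell of either classifier that contains at most $b$ remaining examples, together with those examples. At most $2cb$ examples are lost. What remains is a set
$$A(h,h')=\{x:h(x)\in I,\ h'(x)\in I'\}$$
on which both scores are defined. Given a finite class $\mathcal F_0$, we choose
$$\hat h\in\arg\min_{h\in\mathcal F_0}\ \max_{h'\in\mathcal F_0}\big[S_{A(h,h')}(h')-S_{A(h,h')}(h)\big].\tag{3}$$

The complete learner has four steps.

1. Set aside $\lceil6c/\varepsilon\rceil$ examples with true labels. Split the rest into two blocks of equal size $n'$, discarding one example if necessary.
2. In the finite case, take $\mathcal F_0=\mathcal F$. In the case of finite Natarajan dimension, take one member of $\mathcal F$ for each labeling of the first block.
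3. Compute (3) on the second block, with $b=\lfloor\varepsilon n'/(128c)\rfloor$.
4. Name each cell of $\hat h$ by its most frequent true label among the examples set aside.

This procedure does not use $k$ or $\beta$.

## 5 Identification of the Optimal Classifier

Here we relate the distribution of complementary labels within cells to the classification error. The *impurity* of $h$ is
$$\mathrm{imp}(h)=\min_{\kappa:[c]\to[c]}P\big(\kappa(h(X))\ne f^*(X)\big).$$
For distributions $p,q$ on $[c]$, put
$$\rho(p,q)=\sum_j\big(\sqrt{\tilde p_j}-\sqrt{\tilde q_j}\big)^2.$$
Then $\sqrt\rho$ is a metric, and $\rho(p,q)\le\|p-q\|_1\le2$.

Given $h$ and $A$, let $q^i$ be the law of $\bar Y$ conditional on $X\in A$ and $h(X)=i$. Define
$$\Gamma_A(h)=\mathbb E\big[1_A(X)\,\rho(Q_{f^*(X)},q^{h(X)})\big].$$

**Lemma 1.** Under Assumption 1, $\ \mathrm{imp}(h)\le P(X\notin A)+16\beta^{-2}(1+k/b)\,\Gamma_A(h)$.

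**Lemma 2.** Under Assumption 2, naming the cells of a fixed $h$ by plurality vote among $m$ independent true-labeled examples gives expected error at most $8\,\mathrm{imp}(h)+3c/m$.

Both proofs are in Appendix A. By Lemma 2, it suffices to find $\hat h$ with $\mathbb E\,\mathrm{imp}(\hat h)\le\varepsilon/16$.

## 6 Convergence Analysis

We split the score of a cell into a linear part and a remainder. Let
$$s(q,j)=\Phi(q)+\varphi'(q_j)-\sum_lq_l\varphi'(q_l),\qquad v(q)=\sum_j\min\{1,bq_j\}^2.$$
The next lemma says that the linear part favors the correct distribution.

**Lemma 3.** If $\bar Y\sim p$ and $\xi=s(p,\bar Y)-s(q,\bar Y)$, then $\mathbb Ee^{-\xi/4}\le e^{-\rho(p,q)/4}$.

The remainder has fluctuations that do not grow with the size of the cell. This is what gives the factor $1/\varepsilon$ in $\Psi$.

**Lemma 4.** Let $N>b$, and let $\bar Y_1,\dots,\bar Y_N$ be independent draws from $q$, with counts $R_j$. Put $Z=\sum_j\gamma_N(R_j)-\sum_ts(q,\bar Y_t)$. Then $\mathbb Ee^{\theta Z}\le e^{C\theta^2v(q)}$ for $|\theta|\le1/C$.

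These lemmas are proved in Appendices B and C. They lead to our main upper bound.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold with $\eta=0$, and that $m\ge6c/\varepsilon$. The learner of Section 4 has expected error at most $\varepsilon$ whenever $n\ge C\Psi(D)$. Here $D=\log|\mathcal F|+c$ for a finite class, and $D=(d_{\mathcal F}+c)\log^2(nc)$ for a class of finite Natarajan dimension.

With noisy labels, a standard tournament over pairs of a classifier and a matrix gives the following benchmark.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold with $\eta\le\beta/32$, and that $m\ge6c/\varepsilon$. Expected error at most $\varepsilon$ is attainable whenever
$$n\ge C(d_{\mathcal F}+ck)\log(nc)/(\varepsilon\beta^2).$$
If $\mathbf Q$ is known, then $ck$ may be replaced by $1$, and no true labels are needed.

The proofs are in Appendices D and E.

## 7 The Cost of Not Knowing $\mathbf Q$

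We now show that these bounds cannot be substantially improved.

### 7.1 Lower Bounds

Let $G=\lfloor c/8\rfloor\ge c/16$. Select $2G$ classes and call them $(g,y)$, with $g\in[G]$ and $y=\pm1$. Let $B$ be the set of remaining classes, and fix $i_0\in B$.

The domain consists of a point $x_0$ and points $(g,u,\sigma)$, with $g\in[G]$, $u\in[d]$ and $\sigma=\pm1$. The class $\mathcal F_d$ consists of the maps
$$f_\theta(x_0)=i_0,\qquad f_\theta(g,u,\sigma)=(g,\sigma\theta_{gu}),\qquad\theta\in\{\pm1\}^{G\times d}.$$
Thus $\log|\mathcal F_d|\le cd$.

These maps are linear classifiers in $\mathbb R^{d+2}$. Take distinct unit vectors $z_0,\dots,z_G\in\mathbb R^2$, and embed $x_0$ as $(0,z_0)$ and $(g,u,\sigma)$ as $(\sigma e_u,z_g)$. Give class $(g,y)$ the weight $(y\theta_g,Mz_g)$, class $i_0$ the weight $(0,Mz_0)$, and all other classes weight zero. For large $M$, the resulting classifier is $f_\theta$.

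**Theorem 3.** If $d\ge C$ and $m\le cd/(C\varepsilon)$, then
$$n_0(\mathcal F_d,m)\ge\Psi(cd)/C.$$
If $m\le c/(256\varepsilon)$, then $n_0(\mathcal F_d,m)=\infty$.

**Theorem 4.** If $d\ge C$, $m\le cd/(C\varepsilon)$ and $\eta>0$, then
$$n_\eta(\mathcal F_d,m)\ge\frac{\eta\,ck}{C\varepsilon\,(1+\varepsilon m/c)\log^3k}.$$

Since $n_\eta\ge n_0$, Theorems 1–4 combine as follows.

**Corollary 1.** Let $d\ge C$.

(i) If $6c/\varepsilon\le m\le cd/(C\varepsilon)$, then, with universal constants,
$$\sup_{\log|\mathcal F|\le cd}n_0(\mathcal F,m)=\Theta\left(\frac c\varepsilon\Big(\frac d{\beta^2}+\frac{\sqrt{kd}}{\beta^2}+\frac{k^{2/3}d^{1/3}}{\beta^{4/3}}\Big)\right).$$
Linear classifiers on $\mathbb R^d$ have the same rate up to logarithmic factors.

(ii) Fix $\beta$ and $0<\eta\le\beta/32$, and let $m=\lceil6c/\varepsilon\rceil$. For linear classifiers on $\mathbb R^d$, $n_\eta$ has order $c(d+k)/\varepsilon$ up to logarithmic factors.

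### 7.2 The Hard Annotators

Let $J=\lfloor(k+1)/4\rfloor\ge k/6$. Choose distinct labels in $B$: a *tag* $t_g$ for each $g$, and *working labels* $(j,\tau)$ for $j\in[J]$ and $\tau=\pm1$. There is room because $G+2J\le5c/8\le|B|$.

The rows of $\mathbf Q$ indexed by $B$ are the point masses given by a cyclic permutation of $B$. Each working label is therefore the certain output of one class in $B$, which we call its *decoy*.

We use only coordinates $u\in[r]$, for some $r\le d$. In the lower bounds we set
$$b=50\varepsilon n/G,\qquad\lambda=b/J,$$
and fix $\alpha\in[8\beta,1]$. We specify the law of $(X,\bar Y)$ by weights, which are then normalized.

- The point $x_0$, with the label output by $i_0$, has weight $2n$.
- Each pair $((g,u,\sigma),t_g)$ has weight $b/(2r)$.
- Each *column* $(g,j)$ has a state $(w,a)$, with $w>0$ and $a\in[-1,1]^r$. It gives the pair $((g,u,\sigma),(j,\tau))$ the weight $w(1+\sigma\tau a_u)/(4r)$, so its total weight is $w$.

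A column is either *light* or a *mask*. A light column has state $(\lambda,\pm\alpha\theta_g)$, with a fair random sign. Its weights depend on the point only through its class $(g,\sigma\theta_{gu})$.

In the deterministic construction, masks have $a=0$, and always $Y=f_\theta(X)$. In the noisy construction, an example from a mask has as its true label the decoy of its complementary label, and all other examples have $Y=f_\theta(X)$. In both cases $\bar Y$ is independent of $X$ given $Y$.

Call $g$ *good* if at least $J/2$ of its columns are light and its masks have total weight at most $2b$ (deterministic case) or $\eta b$ (noisy case).

If every $g$ is good, both assumptions hold. Before normalization, the row of $(g,y)$ consists of a tag of weight $b$, light columns of total weight in $[b/2,b]$, and other weight at most $2b$. The rows of $(g,+)$ and $(g,-)$ are thus at distance at least $\alpha/8\ge\beta$. The tag has probability in $[1/4,2/3]$, so all other pairs of rows are at distance at least $1/4$. Each row has at most $2J+1\le k$ nonzero entries, and the diagonal is zero. In the noisy case, the noise rate at every point is at most $\eta$.

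We draw the pairs $g$ independently. For each $g$, the vector $\theta_g$ is uniform, and the states are independent given $\theta_g$. Let $\mathcal Z_g$ be the Poisson sample from pair $g$ whose intensities are the weights above.

**Lemma 5.** Let $n,r\ge100$ and $m\le Gr/(11000\varepsilon)$. Suppose that $P(g\text{ is good}\mid\theta_g)$ is at least $1/2$ and does not depend on $\theta_g$. If the mutual information satisfies $I(\theta_g;\mathcal Z_g)\le r/100$, then every learner has expected error greater than $\varepsilon$ on some instance in which all $g$ are good.

The proof is in Appendix F. A light column says nothing about $\theta_g$ until it is observed twice, because its sign is unknown. For Theorem 3, masks supply many uninformative repetitions (Appendix G). For Theorem 4, their repetitions cancel the information in the light columns (Appendix H).

## 8 Discussions

**Invertible $\mathbf Q$.** Our hard matrices are singular, but this is not the source of the difficulty. For $k\ge4$ and $\beta\le1/16$, use the construction with parameters $k-1$ and $2\beta$, and mix each matrix with a cyclic permutation of $[c]$ of weight $\delta$. For all small $\delta>0$, the matrices are invertible and satisfy Assumption 1. The law of the sample changes by at most $n\delta$ in total variation, so the lower bounds persist.

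**Flat rows.** If all entries of $\mathbf Q$ are $O(1/k)$, then $v(Q_i)=O(b^2/k)$. Substituting this into (8) below removes the third term of $\Psi$ from Theorem 1. That term arises from annotators who mix frequent labels with rare ones.

**More true labels under noise.** Theorem 4 is tight up to logarithms for fixed $\beta$ and $\eta$ and few true labels, as in Corollary 1(ii). We do not know whether its dependence on larger $m$ is optimal.

## 9 Conclusion

We have determined the worst-case cost of an unknown annotator bias when the rows of the transition matrix are separated. With deterministic true labels, the cost is that of closeness testing, which can be polynomially above the known-matrix rate and polynomially below the size of the matrix. With slightly noisy labels and few true labels per class, the full number of nonzero entries must be paid for, up to logarithms. Whether the upper bounds can be attained in polynomial time remains open.

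## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $p,p'$ be distinct rows. At most $k$ indices have $p_j>p'_j$. By the Cauchy–Schwarz inequality,
$$\rho(p,p')\ge\sum_{j:\,p_j>p_j'}\frac{(p_j-p_j')^2}{4\tilde p_j}\ge\frac{\beta^2}{4(1+k/b)}=:\rho_0.$$
Let $\kappa(i)$ index the row nearest to $q^i$. By the triangle inequality for $\sqrt\rho$, every other row $p$ has $\rho(p,q^i)\ge\rho_0/4$. Hence $P(X\in A,\ \kappa(h(X))\ne f^*(X))\le4\Gamma_A(h)/\rho_0$. ∎

*Lemma 2.* Consider a cell of probability $\pi$, in which $f^*$ differs from its most common value $i$ on a fraction $\delta$. If $\delta>1/8$, the cell contributes at most $\pi\le8\pi\delta$ to the error.

Otherwise, $P(Y=i\mid\text{cell})\ge(7/8)^2\ge3/4$. Let $U_t$ be $0$ if example $t$ lies outside the cell, $1$ if it lies inside with label $i$, and $-1$ otherwise. Then
$$\mathbb E\,3^{-U_t/2}\le1-\pi(1-\sqrt3/2)\le e^{-\pi/8}.$$
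So $P(\sum_tU_t\le0)\le e^{-\pi m/8}$, and the cell contributes at most $\pi\delta+\pi e^{-\pi m/8}\le\pi\delta+3/m$. Summing over cells gives the claim. ∎

## Appendix B: Proof of Lemma 3

Put $z_j=\varphi'(p_j)-\varphi'(q_j)$ and $\mathcal B=\sum_j\int_{q_j}^{p_j}(p_j-x)\varphi''(x)\,dx$. Then
$$\xi=\mathcal B+z_{\bar Y}-\sum_jp_jz_j.\tag{4}$$
Let $E_j(x)=\exp\big((\varphi'(x)-\varphi'(p_j))/4\big)$. Using $\log y\le y-1$,
$$\log\mathbb Ee^{-\xi/4}\le-\frac{\mathcal B}4+\sum_jp_j\Big(e^{-z_j/4}-1+\frac{z_j}4\Big)=-\frac14\sum_j\int_{q_j}^{p_j}\big(p_jE_j(x)-x\big)\varphi''(x)\,dx.$$

By (2), $E_j(x)$ lies between $1$ and $\sqrt{\tilde x/\tilde p_j}$. For $x\le p_j$, this gives
$$p_jE_j(x)-x\ge\tilde p_jE_j(x)-\tilde x\ge\sqrt{\tilde p_j\tilde x}-\tilde x\ge0.$$
For $x\ge p_j$, all three inequalities are reversed. Since $\varphi''\ge1/\tilde x$, in either case the $j$-th integral is at least
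$$\int_{q_j}^{p_j}\Big(\sqrt{\tilde p_j/\tilde x}-1\Big)dx=\big(\sqrt{\tilde p_j}-\sqrt{\tilde q_j}\big)^2.\qquad∎$$

## Appendix C: Proof of Lemma 4

Write $\gamma=\gamma_N$ and $a=b/(N-1)\le1$, and let $\Delta$ be the forward difference operator. Differentiating the identity that defines $\gamma$ gives
$$\varphi'(x)=\mathbb E\,\Delta\gamma(\mathrm{Bin}(N-1,x)),\qquad\varphi''(x)=(N-1)\,\mathbb E\,\Delta^2\gamma(\mathrm{Bin}(N-2,x)).$$
By uniqueness of Bernstein coefficients,
$$(N-1)\Delta^2\gamma(r)=\sum_{t=0}^{b-1}\binom{N-2-r}{t}\Big/\binom{N-2}t.$$
The $t$-th summand is the probability that the first $t$ of $N-2$ randomly ordered items avoid $r$ marked ones. Summing over all $t\le N-2$ gives $(N-1)/(r+1)$. Therefore
$$0\le\Delta^2\gamma(r)\le\min\{a,1/(r+1)\}.\tag{5}$$

**One coordinate.** We have $Z=\sum_j[\gamma(R_j)-N\varphi(q_j)-\varphi'(q_j)(R_j-Nq_j)]$, and every summand has mean zero. Fix $j$, and put
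$$x=q_j,\quad R=R_j,\quad w=\min\{1,bx\},\quad\mu=\lfloor(N-1)x\rfloor,\quad\nu=\mu+1.$$
Up to an additive constant, the $j$-th summand is $u(R)+\delta(R-\mu)$, where
$$u(r)=\gamma(r)-\gamma(\mu)-\Delta\gamma(\mu)(r-\mu)\ge0,\qquad\delta=\Delta\gamma(\mu)-\varphi'(x).$$
Let $S=|R-\mu|$ and $W=u(R)+|\delta|S$. We claim that, for a universal $\theta_0>0$,
$$\mathbb E\,W^2e^{\theta_0W}\le Cw^2.\tag{6}$$

Put $\psi(s)=s\log(1+s/\nu)$. Summing (5) twice gives $u(R)\le aS^2$. It also gives $u(R)\le4\psi(S)$. Indeed, for $R>\mu$ we have $u(R)\le S\sum_{l=\mu+1}^R1/l\le2\psi(S)$. For $R<\mu$ we have $u(R)\le\sum_{l=R+1}^\mu(l-R)/l\le S^2/\mu\le4\psi(S)$.

Bennett's inequality gives $P(|R-Nx|\ge t)\le2\exp\big(-\frac t2\log(1+\frac t{Nx})\big)$. Since $|Nx-\mu|\le2$ and $Nx\le2\nu$, we get $P(S\ge s)\le2e^{-\psi(s)/16}$ for $s\ge4$. For $s<4$ this bound is trivial. So $\psi(S)$ has a universal exponential tail. Also $S/\sqrt\nu\le1+2\psi(S)$, because $\psi(s)\ge\frac12\min\{s^2/\nu,s\}$.

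Let $R'\sim\mathrm{Bin}(N-1,x)$. By (5),
$$|\delta|\le\mathbb E\Big[|R'-\mu|\,\min\Big\{a,\frac1{R'+1}+\frac1\nu\Big\}\Big].$$

*Case $\mu\ge1$.* Here $a\nu\le2bx$ and $\mathbb E(R'-\mu)^2\le2\nu$. Moreover,
$$\mathbb E(R'+1)^{-2}\le2\,\mathbb E\frac1{(R'+1)(R'+2)}\le\frac2{(Nx)^2}\le\frac8{\nu^2}.$$
The Cauchy–Schwarz inequality gives $|\delta|\le6w/\sqrt\nu$. With the two bounds on $u$, this yields both $W\le C(1+\psi(S))$ and $W\le Cw(1+\psi(S))^2$. These imply (6).

*Case $\mu=0$.* Here $w=bx$, $Nx\le2$ and $|\delta|\le w$. Again $W\le C(1+\psi(S))$, so the term $|\delta|S$ contributes at most $Cw^2$ to (6). Since $u(0)=u(1)=0$, for small $\theta_0$ the other term contributes at most
$$C\sum_{r\ge2}\frac{(Nx)^r}{r!}\,a^2r^4(1+r)^{C\theta_0r}\le Ca^2(Nx)^2\le Cw^2.$$

**All coordinates.** The functions $u(r)1_{r>\mu}$, $u(r)1_{r\le\mu}$ and $\delta(r-\mu)$ are monotone. So the $j$-th summand is the centered sum of a nondecreasing and a nonincreasing function of $R_j$, each bounded in absolute value by $W$. For either function $U$ and $|\theta|\le\theta_0$, (6) gives
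$$\log\mathbb Ee^{\theta(U-\mathbb EU)}\le\tfrac12\theta^2\,\mathbb E\,U^2e^{|\theta U|}\le C\theta^2w^2.$$

Multinomial counts are negatively associated [19]. In particular, $\mathbb E\prod_jF_j(R_j)\le\prod_j\mathbb EF_j(R_j)$ for nonnegative functions that are all nondecreasing or all nonincreasing. Separate the two monotone families by the Cauchy–Schwarz inequality, and apply this fact to each. The values $w^2$ sum to $v(q)$, which proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Each block contains at least a third of the sample, and $b\ge1$. In this proof, $n$ denotes the block size.

In the finite case, let $f_0=f^*$. Otherwise let $f_0\in\mathcal F_0$ agree with $f^*$ on the first block. By (1), $\varepsilon_0=\mathrm{err}(f_0)$ then has mean at most $C(d_{\mathcal F}+1)\log(nc)/n$. Condition on the first block.

For $L\ge1$, put
$$v_*=\max_iv(Q_i)\le\min\{k,b\},\qquad\mathcal E=\sqrt{cv_*L}+L.$$
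Fix $h\in\mathcal F_0$ and a set $A=\{h\in I,\ f_0\in I'\}$. Each probabilistic inequality below fails with probability at most $2e^{-L}$. We use the Chernoff bounds $\Sigma\le2\mathbb E\Sigma+CML$ and $\mathbb E\Sigma\le2\Sigma+CML$ for a sum $\Sigma$ of independent variables in $[0,M]$.

**An upper bound on the score of $h$.** Let $O_A=\sum_{t:X_t\in A}s(Q_{f^*(X_t)},\bar Y_t)$ and $\Gamma=\Gamma_A(h)$. Whenever the score is defined,
$$S_A(h)=O_A-\sum_t\xi_t+Z.$$
Here $\xi_t=1_A(X_t)[s(Q_{f^*(X_t)},\bar Y_t)-s(q^{h(X_t)},\bar Y_t)]$, and $Z$ is the sum of the remainders of Lemma 4 over cells with $N_i>b$ examples in $A$.

Since $e^{-y/4}\le1-y/6$ on $[0,2]$, Lemma 3 gives $\mathbb Ee^{-\xi_t/4}\le e^{-\Gamma/6}$. By Markov's inequality, $\sum_t\xi_t\ge\frac23n\Gamma-4L$.

Now condition on which examples lie in $A$, and on their cells. The labels in cell $i$ are then independent draws from $q^i$. Lemma 4 gives $|Z|\le C(\sqrt{VL}+L)$, where $V=\sum_{i:N_i>b}v(q^i)$.

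The quantity $\min\{1,bx\}$ is a $\sqrt{8b}$-Lipschitz function of $\sqrt{\tilde x}$, so $v(q)\le2v(p)+16b\rho(p,q)$. Let $\bar\rho_i$ be the mean of $\rho(Q_{f^*(X)},q^i)$ over cell $i$ within $A$. Then
$$V\le2cv_*+16\sum_iN_i\bar\rho_i\le2cv_*+32n\Gamma+CL,$$
where the last step is a Chernoff bound. It follows that $|Z|\le n\Gamma/6+C\mathcal E$, and hence
$$S_A(h)\le O_A-\tfrac12n\Gamma_A(h)+C\mathcal E.\tag{7}$$

**A lower bound on the score of $f_0$.** Apply the same decomposition to $f_0$. If $f_0=f^*$, then $\xi_t=0$ and $\Gamma=0$, so $S_A(f_0)\ge O_A-C\mathcal E$.

In the other case, comparing both distributions with $Q_{f_0(X)}$ gives
$$\Gamma_A(f_0)\le\mathbb E\,1_A\|Q_{f^*(X)}-q^{f_0(X)}\|_1\le4\varepsilon_0.$$
Let $\ell=2\log(b+1)$. In (4), the bounds (2) give $|z_j|\le\ell$ and $0\le\mathcal B\le\ell\|p-q\|_1$. Writing $p_j=(p_j-x)+x$ under the integral that defines $z_j$, they also give $p_j|z_j|\le(\ell+1)|p_j-q_j|$. Hence $|\xi_t|\le C\ell$ and $\mathbb E|\xi_t|\le C\ell\varepsilon_0$.

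A Chernoff bound now gives $S_A(f_0)\ge O_A-C\mathcal E'$, where $\mathcal E'=\mathcal E+\ell(n\varepsilon_0+L)$. In the finite case we set $\mathcal E'=\mathcal E$.

**The selected classifier.** Take a union bound over $h$, $I$ and $I'$. With probability at least $1-C|\mathcal F_0|4^ce^{-L}$, all the preceding bounds hold, as does $P(A^c)\le2P_n(A^c)+CL/n$.

On this event, the objective in (3) is at most $C\mathcal E'$ at $f_0$, and hence at $\hat h$. For $A=A(\hat h,f_0)$, we obtain
$$\tfrac12n\Gamma_A(\hat h)-C\mathcal E'\le S_A(f_0)-S_A(\hat h)\le C\mathcal E'.$$
Also $P_n(A^c)\le2cb/n$. Apply Lemma 1, integrate the tail in $L$, and average over the first block. In both cases of the theorem, the result is
$$\mathbb E\,\mathrm{imp}(\hat h)\le\frac{4cb}n+\frac{C(1+k/b)}{n\beta^2}\Big(\sqrt{cv_*D}+D\Big).\tag{8}$$

The first term is at most $\varepsilon/32$. If $b\ge k$, the second is at most $C(\sqrt{ckD}+D)/(n\beta^2)$. If $b<k$, use $v_*\le b$, $cb\asymp\varepsilon n$ and $D\le\varepsilon n$ to bound it by
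$$C\varepsilon\,\frac{ck\sqrt D}{\beta^2(\varepsilon n)^{3/2}}.$$
Both expressions are at most $\varepsilon/32$ when $n$ is a large enough multiple of $\Psi(D)$. Lemma 2 completes the proof. ∎

## Appendix E: Proof of Theorem 2

Group the matrices satisfying Assumption 1 by their supports and by their entries rounded down to multiples of $\beta/(16k)$. Keep one matrix from each group. This gives at most $\exp(Cck\log(c/\beta))$ matrices. One of them, $\mathbf Q'$, is within $\beta/32$ of $\mathbf Q$ in every row.

Set aside the naming examples, and condition on the other features, whose number we again call $n$. A *candidate* is a sequence $p^t=Q''_{h(X_t)}$, where $h\in\mathcal F$ and $\mathbf Q''$ is a retained matrix. Let $p_*$ be the candidate given by $f^*$ and $\mathbf Q'$. For every $t$, it is within $\eta+\beta/32\le\beta/16$ of the conditional law of $\bar Y_t$.

For candidates $p,q$, taken in a fixed order, let $U=\{t:\mathrm{TV}(p^t,q^t)\ge\beta/3\}$ and $E_t=\{j:p^t_j>q^t_j\}$. Call the candidates *far* if $|U|\ge\varepsilon n/100$. In that case $p$ wins if
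$$\sum_{t\in U}\Big(1\{\bar Y_t\in E_t\}-\tfrac12\big(p^t(E_t)+q^t(E_t)\big)\Big)>0,$$
and $q$ wins otherwise.

If one of the two is $p_*$, each summand has mean at least $\beta/6-\beta/16\ge\beta/10$ in its favor. By Hoeffding's inequality, $p_*$ loses with probability at most $e^{-\varepsilon n\beta^2/5000}$. By the assumption on $n$ and a union bound, $p_*$ beats all far candidates with probability at least $1-1/n$.

Select a candidate $(\hat h,\hat{\mathbf Q})$ that beats all candidates far from it, or any candidate if none does. On the event above, it is not far from $p_*$. Let $\kappa(i)$ index the row of $\mathbf Q'$ nearest to $\hat Q_i$. Since the rows of $\mathbf Q'$ are $\beta$-separated, $\kappa(\hat h(X_t))=f^*(X_t)$ for all but $\varepsilon n/100$ indices.

There are $c^c$ maps $\kappa$, so (1) gives $\mathbb E\,\mathrm{imp}(\hat h)\le\varepsilon/16$, and Lemma 2 applies. If $\mathbf Q$ is known, retain only $\mathbf Q$. Then $\kappa$ is the identity, and (1) bounds the error of $\hat h$ itself. ∎

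## Appendix F: Proof of Lemma 5

Condition the prior on every $g$ being good. The pairs remain independent, and $\theta$ remains uniform. If $E$ is the indicator that $g$ is good, then
$$I(\theta_g;\mathcal Z_g\mid E=1)\le2I(\theta_g;\mathcal Z_g\mid E)\le2(r/100+\log2).$$

Give the learner the entire Poisson sample, including the copies of $x_0$, in random order, with the true labels of its first $m$ examples. Given $(X,\bar Y)$, the true label is determined if $X=x_0$, and has at most three possible values otherwise. Also $P(X\ne x_0)\le4bG/(2n)=100\varepsilon$. So the true labels add at most $100\varepsilon m\log3\le Gr/100$ to the information. The total information about the $Gr$ relevant bits of $\theta$ is at most $Gr/20$.

By Fano's inequality applied to each bit, an estimate with expected fraction $\delta$ of wrong bits requires information at least $Gr(\log2-H(\delta))$, where $H$ is the binary entropy. Since $\log2-H(1/4)>1/20$, every estimate has $\delta\ge1/4$.

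By Chebyshev's inequality, the Poisson sample has fewer than $n$ examples with probability at most $2/n\le0.02$. Otherwise its first $n$ examples are independent draws from the instance, and we run the given learner on them to obtain $\hat f$. Put $\hat\theta_{gu}=1$ if $\hat f(g,u,1)=(g,1)$, and $\hat\theta_{gu}=-1$ otherwise.

The total weight is at most $2n+4bG\le4n$. Each wrong bit therefore gives a misclassified point of probability at least $b/(8rn)$. Averaged over the prior, the expected error is at least
$$0.23\cdot Gr\cdot\frac b{8rn}=0.23\cdot\frac{50\varepsilon}8>\varepsilon.\qquad∎$$

## Appendix G: Proof of Theorem 3

Take $r=d$ and $\alpha=8\beta$. We use one of two priors. In the first, all columns are light. In the second, used only when $\lambda\le1/4$, each column is a mask with state $(1,0)$ with probability $\lambda$. By Markov's inequality, there are at most $2b\le J/2$ masks with probability at least $1/2$. So both priors meet the goodness condition of Lemma 5.

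A column produces a count $R$ and triples $(u_i,\sigma_i,\tau_i)$ for $i\le R$. Compare it with the reference law that has the same distribution of $R$ and uniform triples. This law does not depend on $\theta_g$.

Let $\omega_t=P(\text{light}\mid R=t)$. Given $R=t$, the likelihood ratio is $1+\omega_t(\Lambda_t-1)$, where
$$\Lambda_t=\frac12\sum_{\zeta=\pm1}\prod_{i=1}^t(1+\zeta\alpha\sigma_i\tau_i\theta_{gu_i}).$$
Under the reference law, $\Lambda_t$ has variance $\chi_t=\frac12[(1+\alpha^2)^t+(1-\alpha^2)^t]-1$. Note that $\chi_0=\chi_1=0$. The $\chi^2$ divergence of the column from the reference law is therefore
$$\mathbb E\,\omega_R^2\chi_R\le\Big(\sup_{t\ge2}\omega_t\Big)\,\mathbb E\chi_{\mathrm{Poi}(\lambda)}=\Big(\sup_{t\ge2}\omega_t\Big)\big(\cosh(\lambda\alpha^2)-1\big).$$
The information in a column is at most $\log(1+\chi^2)$.

Under the first prior, this is at most $\log\cosh(\lambda\alpha^2)\le\min\{\lambda\alpha^2,\lambda^2\alpha^4/2\}$. Under the second, $\omega_t\le\lambda^t/(\lambda e^{-1})\le e\lambda$ for $t\ge2$, so it is at most $2\lambda^3\alpha^4$. When $\lambda>1/4$, the first prior already gives this last bound.

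The columns are independent given $\theta_g$, and the tags carry no information. For the better of the two priors, we obtain
$$I(\theta_g;\mathcal Z_g)\le\min\Big\{b\alpha^2,\ \frac{b^2\alpha^4}{2J},\ \frac{2b^3\alpha^4}{J^2}\Big\}.$$
This is at most $d/100$ when $b$ is at most a small constant times
$$\max\big\{d/\beta^2,\ \sqrt{kd}/\beta^2,\ k^{2/3}d^{1/3}/\beta^{4/3}\big\}.$$
Since $b\le800\varepsilon n/c$, Lemma 5 applies with $n=\lceil\Psi(cd)/C\rceil\ge100$. Smaller samples cannot do better, so the first claim follows.

For the second claim, use the first prior, and change the weight of $x_0$ so that $P(X\ne x_0)=8\varepsilon$. Negating $\theta_g$ together with the signs of all its columns leaves the law of $(X,\bar Y)$ unchanged. If $m\le c/(256\varepsilon)\le G/(16\varepsilon)$, then pair $g$ receives no true label with probability at least $1/2$. On that event, by symmetry, each of its points is misclassified with probability at least $1/2$. The expected error is thus at least $2\varepsilon$ for every $n$. ∎

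## Appendix H: Proof of Theorem 4

Take
$$\alpha=1,\qquad r=100+\lceil11000\varepsilon m/G\rceil,\qquad T=\lceil8\log k\rceil,\qquad M=2\sqrt{rT}.$$
The hypotheses ensure $r\le d$. Samples of size $n<100$ are ruled out by Theorem 3. We show that Lemma 5 applies whenever $n\ge100$ and
$$\lambda\le\frac\eta{500M^2T^2}.\tag{9}$$
This proves the theorem, because $n=\lambda JG/(50\varepsilon)$ and $r\le C(1+\varepsilon m/c)$. Fix $g$, and write $\theta=\theta_g\in\{\pm1\}^r$.

**A cancellation identity.** Let $x_i=(i/T)^2$ for $i\in[T]$. Let $L_i$ be the value at $\lambda$ of the $i$-th Lagrange polynomial for these nodes. Since $0\le\lambda\le x_1$,
$$|L_i|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(T!)^2}{(T-i)!\,(T+i)!}\le2.$$
Let $K_\ell$ be the $\ell$-th elementary symmetric polynomial in $r$ variables. For $a\in\{\pm1\}^r$, define
$$F_i(a)=L_i\,e^{x_i-\lambda}\sum_{\substack{2\le\ell\le T\\ \ell\text{ even}}}(\lambda/x_i)^\ell K_\ell(a).$$

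Consider a column with state $(w,a)$. Its outcomes of length $t$ have density $\pi_w(t)\Pi(a)$ relative to uniform triples, where
$$\pi_w(t)=e^{-w}w^t/t!,\qquad\Pi(a)=\prod_{l\le t}(1+\sigma_l\tau_la_{u_l}).$$
Let $\mathbb E_a$ denote the uniform average over the cube, and $\theta\circ a$ the coordinatewise product. Then $\mathbb E_a[K_\ell(\theta\circ a)\Pi(a)]$ is the degree-$\ell$ Fourier part of $\Pi$, evaluated at $\theta$. It vanishes for $\ell>t$. For $2\le\ell\le t\le T$, interpolation gives $\sum_iL_ix_i^{t-\ell}=\lambda^{t-\ell}$. Consequently, for $t\le T$,
$$\sum_i\pi_{x_i}(t)\,\mathbb E_a\big[F_i(\theta\circ a)\Pi(a)\big]=\pi_\lambda(t)\Big(\frac{\Pi(\theta)+\Pi(-\theta)}2-\mathbb E_a\Pi(a)\Big).\tag{10}$$
The right side is exactly the part of a light column's law that depends on $\theta$.

**The prior.** Let $A=\{a:|\sum_ua_u|\le M\}$. By Hoeffding's inequality, $A^c$ has probability at most $2e^{-2T}$. For $a\in A$ and complex $\zeta$ with $|\zeta|=1/M$,
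$$\Big|\prod_u(1+\zeta a_u)\Big|\le\exp\Big(\mathrm{Re}\,\zeta\sum_ua_u+\frac{r|\zeta|^2}2\Big)\le5.$$
Cauchy's estimate gives $|K_\ell|\le5M^\ell$ on $A$. Also $\|K_\ell\|_2=\binom r\ell^{1/2}\le M^\ell$.

Put $y_i=\lambda M/x_i$, which is at most $1/2$ by (9). Then $|F_i|\le37y_i^2$ on $A$, $\|F_i\|_2\le8y_i^2$, and $\mathbb E_aF_i=0$. The function $\bar F_i=F_i1_A-\mathbb E_a[F_i1_A]$ therefore has mean zero and satisfies
$$|\bar F_i|\le p_i:=75y_i^2,\qquad\|F_i-\bar F_i\|_1\le2\|F_i\|_2\,P(A^c)^{1/2}\le p_ie^{-T}.$$
By (9),
$$p:=\sum_ip_i\le82\lambda^2M^2T^4\le\tfrac18,\qquad\sum_ip_ix_i\le125\lambda^2M^2T^2\le\tfrac14\eta\lambda.\tag{11}$$

Make a column light with probability $1-p$. Make it a mask with state $(x_i,a)$ with probability
$$2^{-r}\big[p_i-(1-p)\bar F_i(\theta\circ a)\big].$$
These numbers are nonnegative, and they sum over $a$ to $p_i$. So the probability that $g$ is good does not depend on $\theta$. By (11) and Markov's inequality, each of the two goodness conditions fails with probability at most $1/4$.

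**The information bound.** Let $P_0$ be the law of a column in which $a$ is uniform on the cube, and $w$ equals $\lambda$ with probability $1-p$ and $x_i$ with probability $p_i$. This law does not depend on $\theta$.

If $\bar F_i$ were replaced by $F_i$, then by (10) our column law would agree with $P_0$ on all outcomes of length at most $T$. On those outcomes, the actual $L_1$ distance is therefore at most $\sum_i\|F_i-\bar F_i\|_1\le e^{-T}$. All weights are at most $1$, so each law gives longer outcomes probability at most $P(\mathrm{Poi}(1)>T)\le2.1e^{-T}$. The two laws are thus within $3e^{-T}$ in total variation.

It follows that, for every $\theta$, the law of $\mathcal Z_g$ is within $3Je^{-T}\le10^{-3}$ of one fixed law. Couple $\mathcal Z_g$ with a sample $\mathcal Z'$ from that law, so that $\mathcal Z'$ is independent of $\theta$ and $P(\mathcal Z_g\ne\mathcal Z')\le10^{-3}$. Reveal $\mathcal Z'$, then whether the two samples differ, and then $\mathcal Z_g$. The chain rule gives
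$$I(\theta;\mathcal Z_g)\le0+\log2+10^{-3}r\log2\le r/100.$$
Lemma 5 completes the proof. ∎
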